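# Tractable Stationary Solutions with Fast Rates for Tame Nonconvex Nonsmooth Empirical Risk Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether some computable kind of stationary solution of a nonconvex nonsmooth empirical risk has the statistical guarantee of a global minimizer, even in degenerate or non-identifiable models. We (a) introduce *escape stationarity*, which a derivative-free local search reaches with a number of evaluations polynomial in the dimension and the inverse tolerances, and (b) prove that it has this guarantee for tame problems.

The setting is a fixed problem on a box in $\mathbb R^p$. The loss satisfies a Bernstein condition with exponent $\beta$. The population excess risk obeys a Lipschitz-type bound and agrees with a subanalytic function up to logarithmic factors. For large sample sizes $N$ and suitable tolerances, with high probability every escape-stationary point has excess risk $O((\log N/N)^{1/(2-\beta)})$ over the global population minimum. Such a point is found with at most $N^2(\log N)^{O(1)}$ evaluations of the empirical risk, so the power of $N$ does not depend on $p$.

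The theory covers well-specified least squares with piecewise affine models or ReLU networks of any fixed architecture. For subexponential noise and a covariate density bounded above and below on a cube, we obtain excess risk $O(\log\log N/N)$ in $N(\log N)^{O(1)}$ arithmetic operations. In contrast, local minimizers and composite $\varepsilon$-strong d-stationary points of a difference-max model can converge polynomially more slowly. The constants and the required sample size depend on the population problem and are not explicit. The powers of $\log N$ in the running times grow with $p$.

**KEY WORDS:** Convergence rates; Stationarity; Nonconvexity; Nonsmoothness; Non-identifiability; Subanalytic functions; Poincaré inequality; Neural networks.

## 1 Introduction

Let $\widetilde\omega$ be a random element, let $X=[0,1]^p$, and let $\mathcal L(x;\widetilde\omega)$ be an integrable loss for each $x\in X$. The population problem is

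$$
\operatorname*{minimize}_{x\in X}\ \ \mathcal M(x)\triangleq \mathbb E\,\mathcal L(x;\widetilde\omega). \tag{1}
$$

Any other box can be rescaled to $X$. We suppose that (1) has a minimizer $x^*$, not necessarily unique, and call $K(x)\triangleq\mathcal M(x)-\mathcal M(x^*)$ the *excess risk*. Independent samples $\omega^1,\dots,\omega^N$ define the empirical problem

$$
\operatorname*{minimize}_{x\in X}\ \ \mathcal M_N(x)\triangleq\frac1N\sum_{n=1}^N\mathcal L(x;\omega^n). \tag{2}
$$

The classical theory concerns the global minimizers of (2). For a Lipschitz loss satisfying a Bernstein condition with exponent $\beta\in[0,1]$, their excess risk is at most of order

$$
r_N\triangleq(\log N/N)^{1/(2-\beta)}. \tag{3}
$$

Well-specified regression has $\beta=1$. The bound requires no smoothness, identifiability or curvature, but the general methods that attain it are expensive. Grid search, like exact training of a shallow ReLU network [2], takes a power of $N$ that grows with the number of parameters. The bounds for branching methods involve a near-optimality dimension [15], which grows with the dimension of the solution set.

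Qi, Cui, Liu and Pang [16] proposed to analyze the solutions that algorithms can compute. For composite difference-max models [8] they introduced composite $\varepsilon$-strong d(irectional)-stationary points and proved that these approach the d-stationary set of (1). For piecewise affine models they also derived a root-$N$ rate under quadratic growth at the limit point, and they listed rates under weaker assumptions as an open problem. Quadratic growth at a point fails at interior solutions of both of their motivating models, piecewise affine regression and ReLU networks, because the parameters are not identifiable. Surplus pieces or neurons add degeneracies that no normalization removes.

The related literature leaves this difficulty in place. Fast rates for stationary points are known for smooth risks with nondegenerate critical points or a strict saddle property [10, 14]. For nonsmooth losses, Tian and Royset showed that uniform laws for subdifferentials can fail [18], and that they hold at the rate $N^{-1/2}$ under definability [19]. To turn a subgradient of size $N^{-1/2}$ into an excess risk of size $1/N$, one still needs a Polyak–Łojasiewicz inequality. Wang, Díaz and Jiang [21] showed that a nonsmooth empirical risk can have local minimizers with no population counterpart. For shallow networks, there are bounds of order about $N^{-1/2}$ at certain stationary points [17] and a local convergence theory under over-parameterization [24].

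We close the gap, up to logarithmic factors in the running time, for a broad class of fixed-dimensional problems. A small example first shows that local minimality and $\varepsilon$-strong d-stationarity do not imply the rate (3). We then use a different test. A point is declared stationary when a certain random walk, which may move uphill, has a near-equilibrium state that seldom improves on the point. The walk weights a parameter by a *power* of its excess value. Sampling changes such weights by only a constant factor at every level above $r_N$, however many local minimizers it creates. The statistical question thereby becomes a geometric question about $K$, which we answer by resolution of singularities.

Several ingredients have precedents.

- The closest work is by Zhang, Liang and Charikar [23]. They used the stability of a restricted Cheeger constant to pass from an empirical risk to a smooth population risk and find approximate local minimizers; see also [11].
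- Mangoubi and Vishnoi [13] allowed multiplicative perturbations of a convex function. Belloni and Chernozhukov [4] analyzed random walks under asymptotic normality.
- Power-law acceptance rules and flattened landscapes appear in the annealing literature [7, 20].
- Viewing a near-equilibrium distribution as a stationary solution, reached through entropy dissipation, comes from [3, 12].
- The use of resolution of singularities for non-identifiable statistical models is due to Watanabe [22].

The contributions of the paper are the following.

• We define escape stationarity and show that, for an arbitrary objective, it can be reached with a number of evaluations polynomial in $p$, the range of the objective and the inverse tolerances (Theorem 4.2).

• We prove a weighted Poincaré inequality for every nonnegative Lipschitz subanalytic function on $X$ that has a zero. Its constant stays bounded as the weight concentrates on the zero set, whatever the singularities of that set (Theorem 5.2).

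• Under Assumption 2.1 and for large $N$, we show that all escape-stationary points satisfy the bound (3), and that one is computed with $N^{2}(\log N)^{O(1)}$ evaluations of $\mathcal M_N$ (Theorem 6.2). A validation step replaces $\log N$ in (3) by $\log\log N$ (Corollary 6.3). We know of no earlier general method that attains (3) in degenerate models with a power of $N$ independent of $p$.

• For well-specified piecewise affine regression and ReLU networks, with a covariate density bounded above and below on a cube, the total running time is nearly linear in $N$ (Theorem 7.1).

As in [16], the statistical results are asymptotic for a fixed problem. They do not assert a sample size or a total running time polynomial in $p$.

## 2 Problem Structures and Examples

The letters $c$ and $C$ denote positive constants that may depend on the population problem, but not on $N$ or on the tolerances introduced later. We write $a\asymp a'$ if $ca\le a'\le Ca$, and we put $\ell(\varepsilon)\triangleq2+\log(1/\varepsilon)$.

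A bounded function on a bounded set is *subanalytic* if its graph is a subanalytic set. This class contains the bounded semialgebraic functions on bounded sets and the restrictions of analytic functions to compact boxes. It is closed under composition and under partial suprema and infima. The fibers of a bounded subanalytic set have a uniformly bounded number of connected components. See [5, 9].

**Assumption 2.1.** There are $b\ge1$, $\beta\in[0,1]$, $\nu\in[1,2]$ and $q\ge0$ with the following properties.

(a) For all $x\in X$ and all integers $j\ge2$, with $0^0=1$,

$$\mathbb E\,|\mathcal L(x;\widetilde\omega)-\mathcal L(x^*;\widetilde\omega)|^j\le j!\,b^jK(x)^\beta .$$

(b) For all $x,y\in X$, we have $K(y)\le b\,(K(x)+\|x-y\|^\nu)$.

(c) There is a subanalytic $G:X\to[0,\infty)$ such that $G\le K\le b\,\ell(\varepsilon)^q(G+\varepsilon)$ for all $\varepsilon\in(0,1]$.

Condition (a) is the Bernstein condition. Condition (b) holds with $\nu=1$ whenever $\mathcal M$ is Lipschitz, and it implies that $K$ is bounded. Condition (c) is what we mean by *tame*. It concerns only the order of magnitude of $K$, and the next lemma is usually enough to verify it.

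**Lemma 2.2.** Let $\phi:X\times[0,1]^q\to[0,1]$ be subanalytic. If $K(x)\asymp\int\phi(x,t)\,dt$, then Assumption 2.1(c) holds for some $b$.

*Proof.* Write $t=(t',t_q)$ and define

$$S\phi(x,t')\triangleq\sup_{0<s\le1}\ s\cdot\operatorname{length}\{t_q:\phi(x,t',t_q)\ge s\}.$$

The set in braces is a union of a bounded number of points and intervals. Hence its length is subanalytic in $(x,t',s)$, and $S\phi$ is subanalytic with values in $[0,1]$. Integrating the length over $s\in(0,1]$ gives

$$S\phi\le\int_0^1\phi\,dt_q\le\varepsilon+S\phi\cdot\log(1/\varepsilon).$$

In particular, $\int\phi\,dt_q+\varepsilon\le\ell(\varepsilon)(S\phi+\varepsilon)$. Repeating this for the other coordinates yields $S^q\phi\le\int\phi\,dt\le\ell(\varepsilon)^q(S^q\phi+\varepsilon)$. Take $G=c\,S^q\phi$. $\square$

**Example 2.3 (Least squares).** Let $\omega=(\xi,z)$ with $z=m(x^*;\xi)+e$, and let $\mathcal L=(m(x;\xi)-z)^2$. Suppose that:

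- $\mathbb E[e\mid\xi]=0$ and $\mathbb E[\exp(|e|/C)\mid\xi]\le2$;
- $m$ is bounded, subanalytic, and Lipschitz in $x$ uniformly in $\xi$;
- the law of $\xi$ lies between two positive multiples of the law of $\Gamma(U)$, where $U$ is uniform on $[0,1]^q$ and $\Gamma$ is a bounded subanalytic map.

Put $u_x=m(x;\cdot)-m(x^*;\cdot)$. Then $K(x)=\mathbb E u_x^2$, and the loss difference is $u_x^2-2eu_x$. This gives (a) with $\beta=1$. The function $\sqrt K$ is Lipschitz, which gives (b) with $\nu=2$. Lemma 2.2 gives (c).

The example includes piecewise affine regression,

$$m(x;\xi)=\max_{j\le k_f}(a_j^\top\xi+\alpha_j)-\max_{j\le k_g}(\tilde a_j^\top\xi+\tilde\alpha_j),\tag{4}$$

where $x$ collects the coefficients. It also includes networks of any depth with ReLU or analytic activations, and the phase retrieval model $m=|x^\top\xi|$ of [16] with $\xi$ uniform on the sphere. The model may have more pieces or neurons than the truth needs. The covariate density need not be continuous.

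**Example 2.4 (Other losses).** A bounded loss with a Lipschitz subanalytic population risk satisfies Assumption 2.1 with $\beta=0$, $\nu=1$ and $q=0$, whether or not the model is well specified.

The loss may also be discontinuous. Consider the zero-one loss of linear classifiers whose first coefficient is fixed to one, with a covariate density bounded above and below on a cube. Suppose that the Bayes rule is in the class and that the label noise is bounded away from $1/2$. Then $K(x)$ is comparable to the probability of disagreement with the Bayes rule, and the assumption holds with $\beta=\nu=1$.

## 3 Concepts of Stationarity

### 3.1 Composite $\varepsilon$-strong d-stationarity

We recall the concept of [16] for least squares, writing $\mathbb P_N$ for the sample average. Let $m=f-g$, where $f$ and $g$ are maxima of finitely many functions that are convex and differentiable in $x$. Given $\bar x$ and $\varepsilon\ge0$, take the pieces of $f$ that are within $\varepsilon$ of the maximum at $\bar x$, and let $\hat f$ be the maximum of their linearizations at $\bar x$. Define $\hat g$ likewise. The point $\bar x$ is *composite $\varepsilon$-strong d-stationary* if

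$$
\mathcal M_N(\bar x)\le\mathbb P_N\Big[\big(f(x)-\hat g(x)-z\big)_+^2+\big(z-\hat f(x)+g(x)\big)_+^2\Big]\quad\text{for all feasible }x.\tag{5}
$$

The case $\varepsilon=0$ is d-stationarity. The following example shows that (5) does not imply the rate (3), even when the population problem has only one stationary point.

**Proposition 3.1.** Let $x$ range over $[0,1/2]$. Let $\xi$ be uniform on $[0,1]$, let $z=e$ be an independent standard normal variable, and let

$$f=x^2+\max\{x^2,\ \xi-x,\ x-\xi\},\qquad g=x^2+\max\{\xi-x,\ x-\xi\}.$$

With probability tending to one, $\mathcal M_N$ has a local minimizer $\bar x$ with $K(\bar x)\asymp N^{-4/5}$ that satisfies (5) for every $\varepsilon\ge0$.

*Proof.* Here $m(x;\xi)=(x^2-|\xi-x|)_+$, $x^*=0$ and $K(x)=\frac23x^6$. Put

$$a=N^{-2/15},\quad \delta=a^2,\quad s=\delta^{3/2}N^{-1/2}=N^{-9/10},\quad n=\lceil\log N\rceil,$$

and let $J=[a,\ a+5(n+1)\delta]$. On $J$ we have $K\asymp\delta^3=N^{-4/5}$, and $K$ varies by $O(na^7)=o(s)$. Define

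$$Z(x)\triangleq\mathcal M_N(x)-\mathcal M_N(0)-K(x)=(\mathbb P_N-\mathbb E)\,(m^2-2em).$$

For $x\in J$ and large $N$, the functions $m(x;\cdot)$ and $\partial_xm(x;\cdot)$ vanish outside $[x-2\delta,x+2\delta]$. They are $O(\delta)$ and $O(1)$, respectively. Thus $\mathbb EZ(x)^2\le Cs^2$ and $\mathbb EZ'(x)^2\le C\delta/N$. Integrating $|Z'|$, we find that $\sup|Z|=O_{\mathbb P}(s)$ on the two subintervals of length $\delta$ at the ends of $J$.

Next consider the points $x_l=a+5l\delta$ for $1\le l\le n$. The variance of $\mathbb P_Nm(x_l;\cdot)^2$ is $O(\delta^2s^2)$. So with probability tending to one, all $n$ of these averages are within $s$ of their means. The functions $m(x_l;\cdot)$ have disjoint supports. Given the covariates, the variables $-2\mathbb P_N[e\,m(x_l;\cdot)]$ are therefore independent centered normal variables with variances at least $cs^2$. It follows that $\min_lZ(x_l)/s\to-\infty$ in probability. With probability tending to one, a minimizer $\bar x$ of $\mathcal M_N$ over $J$ is thus at distance at least $\delta$ from both ends of $J$. It is a local minimizer.

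For $|x-\bar x|\ge\delta$, the Cauchy–Schwarz inequality gives

$$\mathcal M_N(x)-\mathcal M_N(\bar x)\ge-C\delta^3-|x-\bar x|^{1/2}\|Z'\|_{L^2[0,1/2]}.$$

The last norm is $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(\delta^{3/2})$. Put $D=(x-\bar x)^2$. With probability tending to one, we conclude that $\mathcal M_N(\bar x)\le\mathcal M_N(x)+D$ for all $x\in[0,1/2]$.

Finally, every piece exceeds its linearization by at least $D$. Hence $\hat f\le f-D$ and $\hat g\le g-D$ for every $\varepsilon$. The right side of (5) is therefore at least

$$\mathbb P_N(|m-z|+D)^2\ge\mathcal M_N(x)+2D\,(\mathbb P_N|e|-\tfrac14).$$

Since $\mathbb E|e|>3/4$, this is at least $\mathcal M_N(x)+D$ with probability tending to one. $\square$

The point $\bar x$ is held in place by a barrier much lower than its own excess risk. This suggests a test that tolerates uphill moves on the scale of the improvement being sought.

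### 3.2 Escape stationarity

Let $1/h$ be a positive integer and let $X_h\triangleq X\cap h\mathbb Z^p$. We write $y\sim y'$ if two grid points differ by $h$ in one coordinate and agree in the others. For $W:X_h\to(0,\infty)$, let $\pi$ be the probability distribution proportional to $W^{-(p+1)}$, and put

$$\mathcal E(v)\triangleq h^{-2}\sum_{y\sim y'}\min\{\pi(y),\pi(y')\}\,\big(v(y)-v(y')\big)^2,$$

where each edge is counted once. The *escape rate* to a set $I\subseteq X_h$ is

$$
\sigma(W,I)\triangleq\min\Big\{\mathcal E(v)+\sum_{y\in I}v(y)^2\pi(y)\ :\ \sum_{y\in X_h}v(y)^2\pi(y)=1\Big\}.\tag{6}
$$

It is small exactly when some distribution $v^2\pi$ is nearly in equilibrium and gives little mass to $I$.

A *gauge* is a function $\Delta(x,y)\ge0$ with $\Delta(x,x)=0$. Except in Section 7 we use

$$\Delta(x,y)=[\mathcal M_N(y)-\mathcal M_N(x)]_+.\tag{7}$$

For $x\in X_h$ and $\varepsilon>0$, define

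$$W_{x,\varepsilon}(y)\triangleq\varepsilon+\Delta(x,y),\qquad I_{x,\varepsilon}\triangleq\{y\in X_h:\mathcal M_N(y)\le\mathcal M_N(x)-\varepsilon\}.$$

**Definition 3.2.** Let $\tau,\eta\in(0,1)$, and let $\mathcal D_\tau$ consist of those numbers $1,\frac12,\frac14,\dots$ that are at least $\tau$. A point $x\in X_h$ is *e(scape)-stationary* with tolerances $(\tau,\eta)$ if

$$\sigma(W_{x,\varepsilon},I_{x,\varepsilon})\le\eta\qquad\text{for all }\varepsilon\in\mathcal D_\tau .$$

This condition is necessary for global optimality on the grid, because $\sigma(W,\emptyset)=0$. It is not an infinitesimal condition: with the gauge (7), it depends on $x$ only through $\mathcal M_N(x)$. An e-stationary point need not be d-stationary. Remark 6.4 explains how to obtain d-stationary points with the same rate.

## 4 Computation of E-stationary Points

The results of this section hold for every real function $\mathcal M_N$ on $X_h$ and every gauge.

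The *walk with weight $W$* is the following continuous-time Metropolis chain. Proposals arrive at rate $2p/h^2$. Each is one of the $2p$ coordinate moves of length $h$, chosen uniformly. A move out of $X$ is rejected. Any other move from $y$ to $y'$ is accepted with probability $\min\{1,(W(y)/W(y'))^{p+1}\}$.

A *trial from $x$* runs this walk from $x$ until an independent time, uniform on $[0,T]$, and returns the end point. Here

$$T\triangleq\frac{p\log(1+1/h)}{2\eta}.$$

**Lemma 4.1.** Suppose that $W$ attains its minimum at $x$ and that $\sigma(W,I)>\eta$. Then a trial from $x$ ends in $I$ with probability at least $\eta/2$.

*Proof.* The walk is reversible with respect to $\pi$. Let $\mu_t=\rho_t\pi$ be its law at time $t$, and let $H(t)=\sum_y\pi\rho_t\log\rho_t\ge0$. For $t>0$,

$$H'(t)=-h^{-2}\sum_{y\sim y'}\min\{\pi(y),\pi(y')\}\big(\rho_t(y)-\rho_t(y')\big)\log\frac{\rho_t(y)}{\rho_t(y')}\le-4\,\mathcal E(\sqrt{\rho_t}),$$

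because $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$. As $\pi$ is largest at $x$,

$$H(0)=\log(1/\pi(x))\le\log|X_h|=p\log(1+1/h).$$

Taking $v=\sqrt{\rho_t}$ in (6) gives $\eta<\mathcal E(\sqrt{\rho_t})+\mu_t(I)$. Averaging over $t$ gives

$$\eta\le\frac{H(0)}{4T}+\frac1T\int_0^T\mu_t(I)\,dt\le\frac\eta2+\frac1T\int_0^T\mu_t(I)\,dt.\qquad\square$$

**Algorithm E.** Choose $\alpha\in(0,1)$, put $n_\alpha=\lceil2\eta^{-1}\log(1/\alpha)\rceil$, and start at any $x\in X_h$. Repeat the following round.

1. For each $\varepsilon\in\mathcal D_\tau$, make $n_\alpha$ independent trials from $x$ with weight $W_{x,\varepsilon}$. Evaluate $\mathcal M_N$ at the end points.
2. If no trial ends in the set $I_{x,\varepsilon}$ of its own $\varepsilon$, stop and return $x$. Otherwise replace $x$ by the end point with the smallest value of $\mathcal M_N$.

**Theorem 4.2.** Algorithm E stops within $R\triangleq1+(\max\mathcal M_N-\min\mathcal M_N)/\tau$ rounds. Its output is e-stationary with probability at least $1-\alpha R$. A round consists of $|\mathcal D_\tau|\,n_\alpha$ trials, and the expected number of proposals in a trial is $p^2\log(1+1/h)/(2\eta h^2)$.

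*Proof.* Every round but the last lowers $\mathcal M_N$ by at least $\tau$. Suppose that $\sigma(W_{x,\varepsilon},I_{x,\varepsilon})>\eta$ at the current point. By Lemma 4.1, all trials for this $\varepsilon$ miss $I_{x,\varepsilon}$ with probability at most $(1-\eta/2)^{n_\alpha}\le\alpha$. A union bound over the rounds proves the second claim. The expected number of proposals is $(2p/h^2)(T/2)$. $\square$

## 5 A Weighted Poincaré Inequality

We now show that a tame risk has no narrow bottleneck between any region and its near-optimal set. We do not prove that the walk mixes. In general it does not mix quickly, since the solution set may be disconnected or have strata of different dimensions.

We use two published results.

*Uniformization* [5, Theorem 0.1]. A closed subanalytic subset of Euclidean space is the image, under a proper real analytic map, of a real analytic manifold of the same dimension.

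*Resolution of singularities* (Hironaka; see [22, Chapter 2]). Consider finitely many real analytic functions near a point of $\mathbb R^p$, none identically zero. There is a proper analytic map from a $p$-dimensional analytic manifold onto a neighborhood of the point with the following property. Near each point of the manifold, in suitable coordinates, the Jacobian determinant of the map and each pulled-back function equal a monomial times a nonvanishing analytic function.

**Lemma 5.1.** Let $G:X\to[0,\infty)$ be continuous and subanalytic. There are finitely many analytic maps $\varphi:[0,1]^p\to X$, called *charts*, whose images cover $X$ up to a null set. Each chart has the following properties.

(i) $|\det\nabla\varphi(u)|\asymp u^k$ for a multi-index $k$.

(ii) Either $G\circ\varphi\equiv0$, or $G(\varphi(u))\asymp u^a$ for a multi-index $a$.

(iii) For every nonnegative Borel function $\psi$,

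$$\int_{\varphi([0,1]^p)}\psi\le\int_{[0,1]^p}(\psi\circ\varphi)\,|\det\nabla\varphi|\le C\int_X\psi .$$

*Proof.* Uniformize the graph of $G$. This gives a compact analytic manifold and an analytic map $\Phi$ from it onto $X$ such that $G\circ\Phi$ is analytic. Discard the components on which $\Phi$ has rank less than $p$ everywhere; their images are null.

Near each point of the remaining components, apply resolution to the Jacobian determinant of $\Phi$ and to $G\circ\Phi$, omitting the latter if it vanishes identically. By properness and compactness, finitely many of the resulting coordinate cubes suffice. Splitting them into orthants and rescaling gives (i) and (ii).

By (i), the fibers of $\varphi$ in $(0,1)^p$ are discrete. They form a subanalytic family, so their cardinalities are uniformly bounded. The area formula gives (iii). $\square$

**Theorem 5.2.** Let $G:X\to[0,\infty)$ be subanalytic and 1-Lipschitz, with at least one zero. There is a constant $C$, depending only on $G$, such that for all $\varepsilon\in(0,1]$ and all Lipschitz $\psi:X\to[0,\infty)$,

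$$
\int_X\psi\,w\le C\Big(\int_X\|\nabla\psi\|\,w+\int_{\{G\le\varepsilon\}}\psi\,w\Big),\qquad w\triangleq(G+\varepsilon)^{-(p+1)}.\tag{8}
$$

*Proof.* Put $A=p+1$, and let $\mathcal R$ denote the expression in parentheses. Call a chart *good* if $G\circ\varphi\equiv0$ or if $k_i+2\le Aa_i$ for some $i$. Let $E$ be the set of points of $X$ not covered by a good chart.

*Step 1: good charts.* We claim that

$$\int_{X\setminus E}\psi\,w\le C\mathcal R.\tag{9}$$

A chart with $G\circ\varphi\equiv0$ has its image in $\{G\le\varepsilon\}$, so it needs no argument. Consider a chart with, say, $k_1+2\le Aa_1$. In particular $a_1\ge1$. Fix positive $u_2,\dots,u_p$ and write

$$t=u_1,\qquad u^a=\gamma t^{a_1},\qquad\chi(t)=\psi(\varphi(u)).$$

Up to a factor depending only on $u_2,\dots,u_p$, the density $(w\circ\varphi)|\det\nabla\varphi|$ is comparable to

$$\lambda(t)\triangleq t^{k_1}(\gamma t^{a_1}+\varepsilon)^{-A}.$$

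Choose $C_0$ with $G\circ\varphi\le C_0u^a$, and put $t_0=\min\{1,(\varepsilon/(C_0\gamma))^{1/a_1}\}$. The segment $0\le t\le t_0$ is mapped into $\{G\le\varepsilon\}$.

Suppose that $t_0<1$. On $[t_0/2,1]$ we have $\lambda(t)\asymp\gamma^{-A}t^{k_1-Aa_1}$, with constants independent of $\gamma$ and $\varepsilon$. The exponent is at most $-2$. Therefore

$$\int_s^1\lambda\le Cs\,\lambda(s)\qquad\text{for }s\in[t_0/2,1].\tag{10}$$

For $t\ge t_0$,

$$\chi(t)\le\frac2{t_0}\int_{t_0/2}^{t_0}\chi+\int_{t_0/2}^t|\chi'|.$$

Multiply by $\lambda(t)$, integrate over $[t_0,1]$, and apply (10) to both terms. Adding the integral over $[0,t_0]$ gives

$$\int_0^1\chi\lambda\le C\int_0^{t_0}\chi\lambda+C\int_0^1|\chi'|\lambda .$$

This inequality is trivial when $t_0=1$. The map $\varphi$ has bounded derivatives and is a local diffeomorphism on the open cube. Hence $|\chi'|\le C\|\nabla\psi\|\circ\varphi$ almost everywhere. Restore the omitted factor, integrate over $u_2,\dots,u_p$, and use Lemma 5.1(iii). Summing over the good charts proves (9).

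*Step 2: the set $E$ is thin near the zero set.* In a chart that is not good, $k_i+1\ge Aa_i$ for every $i$. Consequently $k_i-(p+\frac12)a_i>-1$ for every $i$, including those with $a_i=0$. For $s>0$,

$$\int_{\{u^a\le Cs\}}u^k\,du\le(Cs)^{p+1/2}\int_{[0,1]^p}u^{k-(p+1/2)a}\,du,$$

and the last integral is finite. Hence

$$\operatorname{vol}(E\cap\{G\le s\})\le Cs^{p+1/2}.\tag{11}$$

*Step 3: filling in $E$.* For a convex body $B$ with $\operatorname{vol}(B\setminus E)>0$, the $L^1$ Poincaré inequality on convex sets [1] implies

$$\int_B\psi\le\frac{\operatorname{vol}B}{\operatorname{vol}(B\setminus E)}\Big(\int_{B\setminus E}\psi+\operatorname{diam}(B)\int_B\|\nabla\psi\|\Big).\tag{12}$$

Put $\rho=G+\varepsilon$ and $B_x=\{y\in X:\|y-x\|\le\rho(x)/2\}$. On $B_x$, the function $\rho$ lies between $\rho(x)/2$ and $3\rho(x)/2$. Moreover, $\operatorname{vol}B_x\asymp\rho(x)^p$ when $\rho(x)\le1$. By (11), there is $s_0\in(0,1]$, independent of $\varepsilon$, such that $E$ occupies at most half of $B_x$ whenever $\rho(x)\le s_0$.

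Apply (12) to these sets $B_x$, multiply by $\rho(x)^{-A-p}$, and integrate over $\{x:\rho(x)\le s_0\}$. A point $y$ with $\rho(y)\le s_0/2$ belongs to $B_x$ for all $x\in X$ with $\|x-y\|\le\rho(y)/4$, and these $x$ satisfy $\rho(x)\le s_0$. Conversely, $y\in B_x$ implies $\|x-y\|\le\rho(y)$ and $\rho(x)\asymp\rho(y)$. Fubini's theorem and (9) now give

$$\int_{\{\rho\le s_0/2\}}\psi\,w\le C\int_{X\setminus E}\psi\,w+C\int_X\|\nabla\psi\|\,w\le C\mathcal R .$$

It remains to treat $\{\rho>s_0/2\}$, where $w\le C$. Since $G$ is Lipschitz and has a zero, $\operatorname{vol}\{G\le s\}\ge cs^p$ for small $s$. Together with (11), this shows that $X\setminus E$ has positive volume. Also $w\ge c$ on $X$. Thus (12) with $B=X$ and (9) give

$$\int_{\{\rho>s_0/2\}}\psi\,w\le C\int_X\psi\le C\mathcal R.\qquad\square$$

Inequality (8) involves no derivative of the weight. It therefore survives irregular multiplicative perturbations, as the next result records.

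**Corollary 5.3.** Suppose that Assumptions 2.1(b) and (c) hold. There is $c_*>0$ with the following property. Let $\varepsilon\in(0,1]$ and $h^\nu\le c_*\varepsilon$. Let $W>0$ be such that the largest and smallest values of $W/(K+\varepsilon)$ on $X_h$ have ratio at most $\Lambda$. Then every $I\supseteq\{y\in X_h:K(y)\le\varepsilon\}$ satisfies

$$\sigma(W,I)\ge c_*\big(\Lambda\,\ell(\varepsilon)^q\big)^{-2(p+1)}.$$

*Proof.* Replace $G$ by $x\mapsto\inf_y\{G(y)+\|x-y\|\}$. The new function is subanalytic and 1-Lipschitz. It is at most $K$, so it vanishes at $x^*$. By (b), $K(x)\le C(K(y)+\|x-y\|)$, so it still satisfies (c) with a larger constant.

Let $\varepsilon'=c\,\varepsilon\,\ell(\varepsilon)^{-q}$. If $c$ is small enough, then (c) gives

$$\{G\le\varepsilon'\}\subseteq\{K\le\varepsilon/(2b)\},\qquad G+\varepsilon'\le K+\varepsilon\le C\ell(\varepsilon)^q(G+\varepsilon').$$

Take $c_*\le1/(2bp)$. By (b), the function $K+\varepsilon$ varies by at most a constant factor on each grid cell. Also by (b), all vertices of a cell meeting $\{G\le\varepsilon'\}$ lie in $I$.

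Let $\sum v^2\pi=1$, and let $\psi$ be the multilinear interpolation of $v^2$. The integral of $\psi$ over a cell is $h^p$ times the mean of $v^2$ over its vertices. On the cell, $\|\nabla\psi\|$ is at most $h^{-1}$ times the sum of $|v(y)^2-v(y')^2|$ over its edges. Apply (8) with $\varepsilon'$, and compare the weight on each cell with the values of $\pi$ at its vertices. This yields

$$1\le C\big(\Lambda\ell(\varepsilon)^q\big)^{p+1}\Big(h^{-1}\sum_{y\sim y'}\min\{\pi(y),\pi(y')\}\,|v(y)^2-v(y')^2|+\sum_Iv^2\pi\Big).$$

Each grid point has at most $2p$ neighbors. By the Cauchy–Schwarz inequality, the first term in the last parentheses is at most $2\sqrt{p\,\mathcal E(v)}$. The second term is at most one, so it is at most its own square root. The sum of the two terms is thus at most $(2\sqrt p+1)(\mathcal E(v)+\sum_Iv^2\pi)^{1/2}$. Minimize over $v$, and decrease $c_*$ if necessary. $\square$

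## 6 Convergence Rate of the Stationary Points

Put $F(y)\triangleq\mathcal M_N(y)-\mathcal M_N(x^*)$. The only statistical input is a standard deviation bound.

**Lemma 6.1.** Suppose that Assumption 2.1(a) holds. Let $S\subset X$ be a finite set chosen independently of the sample, and let $1\le t\le N$. With probability at least $1-2|S|e^{-t}$,

$$|F(y)-K(y)|\le\tfrac12K(y)+C(t/N)^{1/(2-\beta)}\qquad\text{for all }y\in S.$$

*Proof.* For a fixed $y$, Bernstein's inequality under a moment condition [6, Theorem 2.10] gives

$$|F(y)-K(y)|\le2b\sqrt{K(y)^\beta t/N}+bt/N$$

with probability at least $1-2e^{-t}$. Apply Young's inequality to the first term and take a union bound. $\square$

From now on, fix $\kappa>2(q+1)(p+1)$ and use the parameters

$$\tau=N^{-1/(2-\beta)},\qquad h=1/\lceil\tau^{-1/\nu}\rceil,\qquad\eta=(\log N)^{-\kappa},\qquad\alpha=1/N.\tag{13}$$

For $N\ge3$ they satisfy $h\ge1/N$, $h^\nu\le\tau$ and $\tau\le r_N\le\tau\log N$.

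**Theorem 6.2.** Suppose that Assumption 2.1 holds, and use the parameters (13). For all sufficiently large $N$, the following statements are true.

(a) With probability at least $1-1/N$, every e-stationary point $x$ of (2) satisfies

$$\mathcal M(x)-\min_X\mathcal M\le C\Big(\frac{\log N}{N}\Big)^{1/(2-\beta)}.$$

(b) With probability at least $1-C\log N/N$, Algorithm E, started anywhere, returns such a point after $O(\log N)$ rounds and

$$O\big(N^{2/(\nu(2-\beta))}(\log N)^{2\kappa+4}\big)$$

evaluations of $\mathcal M_N$. The power of $N$ is at most $2$, and at most $1$ if $\nu=2$.

*Proof.* Apply Lemma 6.1 with $S=X_h$ and $t=(p+2)\log N$. With probability at least $1-1/N$,

$$\tfrac12K-C_1r_N\le F\le\tfrac32K+C_1r_N\qquad\text{on }X_h.\tag{14}$$

We work on this event.

(a) Let $K(x)\ge C_2r_N$, where $C_2$ is a large constant. Let $\varepsilon$ be the largest of the numbers $1,\frac12,\frac14,\dots$ that does not exceed $K(x)/8$. Since $K$ is bounded, $\varepsilon\asymp K(x)$. For $C_2$ and $N$ large enough,

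$$\varepsilon\in\mathcal D_\tau,\qquad\varepsilon\ge2C_1r_N,\qquad h^\nu\le c_*\varepsilon .$$

By (14), $\frac72\varepsilon\le F(x)\le C\varepsilon$. If $K(y)\le\varepsilon$, then $F(y)\le2\varepsilon$, and so $y\in I_{x,\varepsilon}$. For every $y\in X_h$, (14) also gives

$$W_{x,\varepsilon}(y)\le\tfrac32\big(K(y)+\varepsilon\big)$$

and

$$K(y)\le2F(y)+\varepsilon\le2\Delta(x,y)+2F(x)+\varepsilon\le C\,W_{x,\varepsilon}(y).$$

Therefore

$$W_{x,\varepsilon}\asymp K+\varepsilon\qquad\text{on }X_h.\tag{15}$$

Corollary 5.3 applies with a constant $\Lambda$. For large $N$ it gives

$$\sigma(W_{x,\varepsilon},I_{x,\varepsilon})\ge c\,(\log N)^{-2q(p+1)}>\eta .$$

Hence $x$ is not e-stationary.

(b) To each $x$ that is not e-stationary, assign an $\varepsilon\in\mathcal D_\tau$ that violates Definition 3.2. Use the choice from (a) when $K(x)\ge C_2r_N$. Say that a round at such an $x$ *fails* if all trials for the assigned $\varepsilon$ miss $I_{x,\varepsilon}$. By Lemma 4.1, this has conditional probability at most $\alpha$.

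If $K(x)\ge C_2r_N$, a round that does not fail lowers $F$ by at least $\varepsilon\ge cF(x)>0$. If $K(x)<C_2r_N$, then $F(x)\le Cr_N$. The initial value of $F$ is bounded, and $F$ never increases. In the absence of failures, we therefore have $F\le Cr_N$ after $O(\log N)$ rounds.

Each later move lowers $F$ by at least $\tau$, while $F\ge-C_1r_N$. So at most $O(r_N/\tau)=O(\log N)$ further rounds occur. The probability of a failure in these $O(\log N)$ rounds is $O(\log N/N)$. Without a failure, the algorithm can stop only at an e-stationary point.

There are $O((\log N)^{\kappa+3})$ trials in total. The number of proposals in each is dominated by a Poisson variable with mean $2pT/h^2=O(h^{-2}(\log N)^{\kappa+1})$, and these variables are independent. Their sum is at most twice its mean with probability at least $1-1/N$. Since $h^{-2}\asymp N^{2/(\nu(2-\beta))}$, the stated count follows. $\square$

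The walk also visits points that are better than the sample can certify. An independent validation sample can pick one out, which improves on the bound (3).

**Corollary 6.3.** In the setting of Theorem 6.2, let $x$ be the output of Algorithm E. Make $n_\alpha$ further trials from $x$ with weight $W_{x,r_N}$. Among their end points, let $\hat x$ minimize the empirical risk of a second independent sample of size $N$. For large $N$, with probability at least $1-C/\log N$,

$$\mathcal M(\hat x)-\min_X\mathcal M\le C\Big(\frac{\log\log N}{N}\Big)^{1/(2-\beta)}.$$

*Proof.* On the event of Theorem 6.2(b), we have $|F(x)|\le Cr_N$. As in the derivation of (15), inequality (14) gives

$$W_{x,r_N}\asymp K+r_N\qquad\text{on }X_h.\tag{16}$$

Apply Corollary 5.3 with $\varepsilon=\tau/c_*$, $I=\{y\in X_h:K(y)\le\varepsilon\}$ and $\Lambda\le C\log N$. For large $N$,

$$\sigma(W_{x,r_N},I)\ge c\,(\log N)^{-2(q+1)(p+1)}>\eta.$$

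By Lemma 4.1, some end point $y$ has $K(y)\le\varepsilon$ with probability at least $1-\alpha$.

Now apply Lemma 6.1 to the second sample. Take for $S$ the set of end points, and take $t=\log n_\alpha+\log\log N=O(\log\log N)$. With probability at least $1-2/\log N$, we obtain $K(\hat x)\le3K(y)+C(t/N)^{1/(2-\beta)}$. $\square$

**Remark 6.4.** Theorem 6.2 has two consequences for the objects studied in [16].

First, suppose that the loss is Lipschitz in $x$ with a square-integrable modulus. Applying Lemma 6.1 on the grid of mesh $1/N$ then extends (14) to all of $X$, with a larger constant and with probability tending to one. Any descent method for $\mathcal M_N$ started at an e-stationary point therefore retains the rate (3). In particular, when a descent method such as that of [8] converges from there to a d-stationary point, that point has the rate (3).

Second, suppose that $\beta>0$ and that $\mathcal L(x^*;\widetilde\omega)$ is square integrable. At e-stationary points $x^N$ we have $|F(x^N)|\le Cr_N=o(N^{-1/2})$ with probability tending to one. Hence

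$$\sqrt N\,\big(\mathcal M_N(x^N)-\min_X\mathcal M\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}\mathcal L(x^*;\widetilde\omega)\big),$$

whether or not the points $x^N$ converge.

## 7 Application: Piecewise Affine Regression and Neural Networks

For least squares, Theorem 6.2 uses about $N$ evaluations of $\mathcal M_N$, each of which reads the whole sample. Almost all of them serve only to steer the walk. By Corollary 5.3, the steering weight needs to be correct only up to a constant factor. When the support of the covariates is known, such a weight can be computed without the data.

**Theorem 7.1.** Consider the well-specified least-squares problem of Example 2.3, with $\xi$ having an unknown measurable density on $[0,1]^d$ that lies between two positive constants. Let the model be one of the following:

- a piecewise affine model (4);
- a ReLU network of any fixed architecture;
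- a function analytic on a neighborhood of $X\times[0,1]^d$.

Run Algorithm E and the validation step of Corollary 6.3, using (13) with $\beta=1$, $\nu=2$, $q=d$, and the gauge

$$\Delta(x,y)=\int_{[0,1]^d}\big(m(y;\xi)-m(x;\xi)\big)^2\,d\xi,\tag{17}$$

evaluated by quadrature in the analytic case. Fix any $x^*\in X$. For all sufficiently large $N$, with probability at least $1-C/\log N$, the procedure uses $N(\log N)^{O(1)}$ operations and returns $\hat x\in X$ with

$$\mathbb E_\xi\big(m(\hat x;\xi)-m(x^*;\xi)\big)^2\le C\,\frac{\log\log N}{N}.$$

Here an arithmetic operation, a comparison, a random draw and an evaluation of $m$ each count as one operation.

*Proof.* Assumption 2.1 holds by Example 2.3. The proofs in Section 6 use the particular gauge only through (15) and (16). The triangle inequality and the bounds on the density give

$$\Delta(x,y)\le C\big(K(x)+K(y)\big),\qquad K(y)\le C\big(K(x)+\Delta(x,y)\big).$$

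Thus $\varepsilon+\Delta(x,\cdot)\asymp K+\varepsilon$ whenever $K(x)\le C\varepsilon$. This proves both (15) and (16), and the risk bound follows.

The empirical risks are now evaluated only at the initial point and at the $O((\log N)^{\kappa+3})$ end points of the trials. Each evaluation costs $O(N)$ operations. The walks require $O(N(\log N)^{2\kappa+4})$ evaluations of (17). It remains to bound the cost of one such evaluation.

For (4) and for ReLU networks, enumerate the pairs of activation patterns of $x$ and $y$, breaking ties by a fixed rule. This divides the cube into a bounded number of polyhedra, on each of which the integrand is a quadratic polynomial. Their defining inequalities have coefficients polynomial in $(x,y)$. Triangulating and integrating computes (17) exactly in a number of operations that depends only on the architecture.

For an analytic model, use the product Gauss–Legendre rule with $\lceil(\log N)^2\rceil$ nodes on each axis. Its weights are positive, so it defines a gauge. The integrands extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of the cube. The quadrature error is therefore at most $C\exp(-c(\log N)^2)\le\tau/2$ for large $N$, which preserves (15) and (16). One evaluation costs $O((\log N)^{2d})$ operations. $\square$

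The theorem places no restriction on the true parameter within the box. The true network may have dead, repeated or mutually cancelling neurons, and the fitted architecture may be wider or deeper than necessary. No special initialization is used. For (4) and for networks with an output bias, the power of $N$ cannot be improved in either conclusion. Under Gaussian noise, estimating an unknown intercept alone to squared error $\delta$ requires reading at least $c/\delta$ observations.

## 8 Concluding Remarks

In degenerate nonsmooth problems, sampling can create local minimizers whose excess risk is polynomially larger than that of a global minimizer, and composite $\varepsilon$-strong d-stationarity need not exclude them. Under Assumption 2.1, escape stationarity does exclude them for large samples, at a cost whose power of $N$ is independent of the dimension. The data enter Theorem 6.2 only through (14). Its proof therefore applies to any estimate of the risk that satisfies this two-sided bound.

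The guarantees are not uniform over population problems. A risk with one very narrow well requires a large sample before $\eta$ falls below its escape rate, and Theorem 5.2 gives no explicit constant. We make no claim that Algorithm E is efficient in practice.

Three questions remain open. One is to bound the constant of Theorem 5.2 for specific architectures. Another is to treat networks with biases under Gaussian covariates, which Example 2.3 does not cover. The third is whether $N^{o(1)}$ evaluations of $\mathcal M_N$ suffice under Assumption 2.1 alone, without a data-free gauge such as (17).
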